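# Subquadratic Algorithms for Sparse Latent Position Network Models in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a latent position model involves all pairs of vertices, even when the observed network has only $O(n)$ edges. In such a model, vertex $i$ has a position $z_i\in\mathbb R^d$, and edges appear independently with probabilities that decay with $\|z_i-z_j\|$. Known accurate shortcuts rely on a low-dimensional latent space. We show that sparsity can replace low dimension. Suppose that the intercept of the model and its average expected degree are bounded. Then the likelihood of an arbitrary configuration can be approximated within a factor $1\pm\epsilon$ in time $O(dn^{1.998}/\epsilon^2)$. Sampling pairs takes quadratic time at this accuracy. We also give an algorithm that simulates the model in time $dn^{5/4+o(1)}$, and a sublinear-time implementation of single-vertex MCMC updates. To our knowledge, ours is the first strongly subquadratic approximation scheme for the likelihood that places no restriction on the dimension or the diameter of the positions.

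## 1 Introduction

Latent position models are a standard way to learn vector representations of the vertices of a network. Fix an exponent $p\in(0,2]$ and a parameter $\tau>0$. Given positions $z=(z_1,\dots,z_n)$ in $\mathbb R^d$, let
$$K_{ij}=e^{-\|z_i-z_j\|^p},\qquad y_{ij}=\tau K_{ij}.$$
Each pair $i<j$ is an edge independently with probability $P_{ij}$. Under the *logistic link*, $P_{ij}=y_{ij}/(1+y_{ij})$, and $\ln\tau$ is called the intercept. Under the *linear link*, $P_{ij}=y_{ij}$, and we require $\tau\le1-1/n$. The negative log-likelihood of a graph with edge set $E$, where $|E|=m$, is
$$\ell(z)=-\sum_{ij\in E}\ln P_{ij}-\sum_{ij\notin E}\ln(1-P_{ij}).$$

The logistic link gives the model of Hoff, Raftery and Handcock (2002) for $p=1$ and that of Gollini and Murphy (2016) for $p=2$. The linear link gives the model of Waxman (1988) for $p=1$ and the Gaussian model of Rastelli, Friel and Raftery (2016) for $p=2$. Inner-product models with vertex effects (Ma, Ma and Yuan, 2020) reduce to the case $p=2$, as we show in Section 4.

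Direct evaluation of $\ell(z)$ costs $\Theta(n^2d)$, because of the non-edges. So do simulating the model and running one sweep of Markov chain Monte Carlo (MCMC). Removing this cost is a long-standing problem in network analysis (Raftery et al., 2012; Spencer et al., 2022; Rastelli et al., 2024; Li and Smith, 2026).

The difficulty lies in the accuracy that is needed. A likelihood ratio is useful only if $\ell(z)$ is known up to an additive constant, while the non-edges of a sparse network contribute about $n$ to it. Suppose that half of the pairs have $P_{ij}=1/n$ and half have $P_{ij}=2/n$. An estimate from $t$ random pairs then has standard deviation $\Theta(n/\sqrt t)$, so it needs $t=\Omega(n^2)$.

### 1.1 Our Results

Let $c=1+\max\{0,\log_n\tau\}$. We assume throughout that $c=O(1)$, that is, $\ln\tau\le O(\log n)$. A bounded intercept gives $c=1+o(1)$. We measure sparsity by a given number $\Delta\ge1$ such that
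$$\sum_{i<j}P_{ij}\le\Delta n.\tag{S}$$
This condition allows hubs, repeated positions and any diameter. Section 4 shows that every configuration that fits a sparse network reasonably well satisfies it with small $\Delta$.

Our main result is the following.

**Theorem 1.1.** *Assume (S) and let $\epsilon\in(0,1]$. With probability $0.99$, Algorithm 2 (ApproxLikelihood) returns $\hat\ell$ with $|\hat\ell-\ell(z)|\le\epsilon$. Its expected running time is*
$$O(dm)+d\,n^{2-1/(400c^2)+o(1)}\,\Delta^2/\epsilon^2.$$

Simulation and MCMC need random decisions with the right probabilities, but not the value of the likelihood. For these tasks the savings are much larger. Define
$$\rho=\max_{0\le x\le1}(1-x)x^{2/p},\qquad Q=\max\{1,\tau n\}^{\rho}.$$
Thus $\rho=1/4$ for $p=2$, and $\rho=4/27$ for $p=1$.

**Theorem 1.2.** *Assume (S). In expected time $d\Delta Qn^{1+o(1)}$, one can generate a graph whose law is within total variation distance $n^{-10}$ of the model.*

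Let $\ell_i(q)$ be the sum of the terms of $\ell$ that involve vertex $i$, when $i$ is placed at $q$. A single-vertex update proposes to move $z_i$ to $q$. Let $\phi$ be the logarithm of the factor that the prior and the proposal contribute to the Hastings ratio. The rule of Barker (1965) accepts with probability
$$\big(1+e^{\ell_i(q)-\ell_i(z_i)-\phi}\big)^{-1}.$$
This rule preserves the posterior, and its acceptance probability is at least half that of the Metropolis rule. Put $H=1+\deg(i)+\ell_i(z_i)+\max\{\phi,0\}$.

**Theorem 1.3.** *After preprocessing in expected time $dQn^{1+o(1)}$, one can simulate up to $n^{10}$ single-vertex Barker updates. The whole trajectory can be coupled to that of the exact chain so that they agree outside an event of probability $n^{-10}$. The expected time spent on an update outside this event is at most*
$$d\,n^{o(1)}\cdot\mathbb E\min\{QH^2,\ \sqrt{nQ}\,H\},$$
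*where the last expectation is under the exact chain. This excludes the time to draw the proposal and evaluate $\phi$.*

To read this bound, take $p=2$, $\tau=O(1)$ and a uniformly random vertex $i$. Take a proposal that is reversible for the prior, so that $\phi=0$. The average of $H$ over $i$ is $1+2(m+\ell(z))/n$. An update therefore costs $dn^{5/8+o(1)}$ at any state with $m+\ell(z)\le n^{1+o(1)}$. It costs $dn^{1/4+o(1)}$ if the average of $H^2$ is also $n^{o(1)}$. A direct update costs $\Theta(dn)$.

In summary:

- The likelihood of a sparse model has a strongly subquadratic approximation scheme, with running time linear in $d$.
- Simulation and single-vertex MCMC can be accelerated by large polynomial factors, with negligible error in distribution.
- The bound $O(\log n)$ on the intercept cannot be relaxed to $\operatorname{polylog}n$ unless the Orthogonal Vectors conjecture fails (Proposition 4.3).

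### 1.2 Related Work

Raftery et al. (2012) subsample the non-edges. Their estimate of $\ell(z)$ is unbiased, but it meets the variance barrier described above. Rastelli, Maire and Friel (2024) group the positions on a grid, and Li and Smith (2026) obtain much stronger accuracy guarantees for the same problem in time almost linear in $m$. Grids, like the fast Gauss transform (Greengard and Strain, 1991), have cost exponential in $d$. High-precision polynomial methods (Aggarwal and Alman, 2022) restrict both the dimension and the diameter.

Spencer, Junker and Sweet (2022) give an exact MCMC method for the Gaussian model that thins the pairs at a rate of about $\tau$. Thinning leaves about $\tau n$ pairs per vertex, which should be compared with our factor $Q=(\tau n)^{1/4}$. Bringmann, Keusch and Lengler (2017) simulate a related family of geometric random graphs in linear time when $d$ is constant.

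In high dimension, the closest work concerns kernel sums computed by locality-sensitive hashing (Charikar and Siminelakis, 2017; Charikar et al., 2020; Backurs et al., 2021; Shah et al., 2025). The bounds in these papers grow at least as $\eta^{-2}$ for relative error $\eta$. The likelihood needs $\eta\approx1/n$, where none of them is subquadratic. Our simulation algorithm uses the decomposition into distance levels of Charikar et al. (2020), and $1/4$ is their data-independent exponent for the Gaussian kernel. Their queries share one subsample of the data, whereas we need mutually independent edges.

Indyk et al. (2025) multiply a vector by a Gaussian kernel matrix of total mass $O(n)$. They list the large entries by hashing, charge false collisions to the total mass, and sample the small entries. We use this split, and Lemma 3.2 adapts their charging argument. Their listing bound is $n^{1+2\alpha}$ at threshold $n^{-\alpha}$. We need $\alpha$ close to $1$, so we also bound the repeated collisions of close pairs.

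Several other ingredients are known.

- Valiant (2015) combined Chebyshev polynomials, random embeddings and fast matrix multiplication to find correlated pairs.
- Balanced sampling of pairs comes from the theory of incomplete U-statistics (Blom, 1976).
- Sampling from overlapping hash buckets was studied by Har-Peled and Mahabadi (2019). We use the first-occurrence rule of Karp and Luby (1983).
- Gonçalves, Łatuszyński and Roberts (2017) implemented Barker's rule with two coins. Exact updates of polynomial cost, obtained by splitting the energy, appear in Zhang and De Sa (2019) and in Stumpf-Fétizon and Gonçalves (2025).

### 1.3 Overview of our Techniques

Write $w_{ij}=-\ln(1-P_{ij})$. The observed edges can be handled in time $O(dm)$, so evaluating the likelihood amounts to estimating $W=\sum_{i<j}w_{ij}$. For this overview, let $\Delta$ and $\tau$ be constants.

**Listing the heavy pairs:** For a small constant $\delta$, only $O(n^{2-\delta})$ pairs have $y_{ij}>n^{\delta-1}$. Hashing lists all of them in about that much time.

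**A control variate for the light pairs:** Random Fourier features of $K$ have constant size, which makes them useless for entries of size $1/n$. On the light pairs, however, $w$ is close to a signed combination of small entrywise powers of $K$. The coefficients have total magnitude only about $n^{-0.85}$. Hence $n^{0.31}$ Fourier features of this combination give a low-rank matrix $C$ that matches a typical light entry with error much smaller than $1/n$.

**Sampling the residual in blocks:** The residual $w-C$ is small enough to be summed by sampling. But evaluating entries of $C$ one at a time costs more than the reduction in variance saves. We therefore sample large blocks, on which rectangular matrix multiplication evaluates $C$ in time $n^{o(1)}$ per entry. We choose the blocks so that each row and each column is used exactly once. The row and column effects then cancel, and the variance is comparable to that of independent sampling.

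**Poisson streams:** A pair is an edge exactly when a Poisson process of rate $w_{ij}$ has an arrival in unit time. We generate these processes by thinning arrivals drawn from hash buckets. Except with tiny probability, the hash functions affect only the running time and not the law of the output. A Markov chain can therefore reuse them at every step.

## 2 Preliminaries and Notation

We count real arithmetic operations. Elementary functions, and uniform and Gaussian samples, have unit cost. We take $n$ sufficiently large. All $o(1)$ terms depend only on $p$ and on an upper bound for $c$. Vector norms are Euclidean.

Let $\Lambda=2c\ln n$. For both links, every pair satisfies
$$\min\{y,1\}\le2P\le2w,\qquad w\le\Lambda\min\{y,1\},\qquad |w-y|\le y^2\ \text{ if }y\le\tfrac12.\tag{1}$$
For the middle inequality under the logistic link, use $w\le\min\{y,\ln(1+\tau)\}$. Under the linear link, use convexity of $-\ln(1-y)$ on $[0,1-1/n]$.

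We use the ball-carving hash of Andoni and Indyk (2008). We need two-sided bounds at all distances, so Appendix A includes a proof. Put $\nu=n^{-c-2}$.

**Lemma 2.1.** *There is $\Xi=n^{o(1)}$, with $\Xi\ge1$, such that the following holds. For every $\beta\ge0$ there is a random hash function $h$, which can be sampled and evaluated in expected time $dn^{o(1)}$, such that for all $x,x'\in\mathbb R^d$,*
$$\Xi^{-1}\big(e^{-\beta\|x-x'\|^2}-\nu\big)\le\Pr[h(x)=h(x')]\le\Xi\big(e^{-\beta\|x-x'\|^2}+\nu\big).$$

Let $S$ be the positive stable variable with $\mathbb Ee^{-Su}=e^{-u^{p/2}}$. It equals $1$ when $p=2$, and it can be sampled in constant time (Kanter, 1975). For $b\ge0$, the random scale $\beta=b^{2/p}S$ satisfies $\mathbb Ee^{-\beta\|z_i-z_j\|^2}=K_{ij}^b$. Drawing $\beta$ first gives two primitives.

- A *hash for $K^b$* makes $z_i$ and $z_j$ collide with probability between $\Xi^{-1}(K_{ij}^b-\nu)$ and $\Xi(K_{ij}^b+\nu)$.
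- A *frequency for $K^b$* is a vector $\omega\sim N(0,2\beta I_d)$. It satisfies $\mathbb E\cos\langle\omega,z_i-z_j\rangle=K_{ij}^b$ (Rahimi and Recht, 2007).

Our other tool is rectangular matrix multiplication.

**Theorem 2.2** (Le Gall and Urrutia, 2018). *An $N\times N^{0.313}$ matrix and an $N^{0.313}\times N$ matrix can be multiplied in $N^{2+o(1)}$ arithmetic operations.*

## 3 Algorithms

Sections 3.1 to 3.3 prove Theorem 1.1, and Sections 3.4 and 3.5 prove Theorems 1.2 and 1.3. The lemmas are proved in Appendix A.

For Theorem 1.1 we may assume $\Delta\le\sqrt n$, since otherwise direct summation meets the time bound.

### 3.1 Listing the heavy pairs

**Definition 3.1.** Let $\delta=1/(400c)$, $\theta=\Delta n^{\delta-1}$ and $\kappa=\theta/\tau$. A pair $i\ne j$ is *heavy* if $y_{ij}>\theta$, or equivalently $K_{ij}>\kappa$. Otherwise it is *light*.

Since $\tau\le n^{c-1}$, we have $\kappa\ge n^{\delta-c}$.

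**Lemma 3.2.** *Algorithm 1 (ListPairs) returns all heavy pairs with probability at least $1-n^{-2}$. Its expected running time is $d\Delta n^{2-\delta/c+o(1)}$.*

> **Algorithm 1: ListPairs**
>
> **Input:** Positions $z$ and the threshold $\kappa$. **Output:** The heavy pairs.
>
> 1. If $\kappa\ge1$, return the empty set.
> 2. Hash all positions with $T=\lceil8\Xi\kappa^{-1/c}\ln n\rceil$ independent hashes for $K^{1/c}$.
> 3. Examine every pair in every bucket. Return the heavy ones, without repetitions.

### 3.2 A control variate for the light pairs

**Lemma 3.3.** *Let $r=\lceil n^{0.31}\rceil$. There is a deterministic function $g$, which can be evaluated in time $O(\log n)$, with the following property. In time $O(dnr)$ one can sample $U,V\in\mathbb R^{n\times2r}$ such that $C=UV^\top$ is symmetric and the matrix*
$$R_{ij}=\begin{cases}w_{ij}-C_{ij}&\text{if the pair is light},\\ g(K_{ij})-C_{ij}&\text{if the pair is heavy},\\0&\text{if }i=j\end{cases}$$
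*satisfies $\mathbb E\|R\|_F^2\le13\Delta^2n^{-\delta}$.*

For every outcome of $C$, we have the identity
$$W=\sum_{i<j\ \mathrm{heavy}}\big(w_{ij}-g(K_{ij})\big)+\sum_{i<j}C_{ij}+\frac12\sum_{i,j}R_{ij}.\tag{2}$$
The first sum is available from Lemma 3.2. The second equals $(\mathbf1^\top UV^\top\mathbf1-\operatorname{tr}C)/2$, and takes time $O(nr)$. It remains to estimate the third.

### 3.3 Sampling the residual in blocks

Let $k\ge2$, and pad $R$ with zeros to size $n'=k\lceil n/k\rceil$. A *balanced colouring* is a map $[n']\to[k]$ that uses each colour $n'/k$ times.

**Lemma 3.4.** *Let $\sigma,\pi$ be independent, uniformly random balanced colourings. For every fixed matrix $R$, the variable*
$$Z=k\sum_{i,j:\ \sigma(i)=\pi(j)}R_{ij}$$
*has mean $\sum_{i,j}R_{ij}$ and variance at most $4(k-1)\|R\|_F^2$.*

> **Algorithm 2: ApproxLikelihood**
>
> **Input:** Positions $z$, edges $E$ and parameters $\tau,\Delta,\epsilon$. **Output:** An estimate of $\ell(z)$.
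>
> 1. Run ListPairs, and sample $U,V$ as in Lemma 3.3.
> 2. Let $k=\lceil n^\delta\rceil$. Draw $\lceil2600\Delta^2/\epsilon^2\rceil$ copies of $Z$, using independent colourings. For each colour, compute the corresponding block of $UV^\top$ by Theorem 2.2.
> 3. Compute $\hat W$ from (2), with the average of the copies of $Z$ in place of $\sum_{i,j}R_{ij}$.
> 4. Return $\hat\ell=\hat W-\sum_{ij\in E}(w_{ij}+\ln P_{ij})$.

*Proof of Theorem 1.1.* We have $\hat\ell-\ell(z)=\hat W-W$. Given $C$, the copies of $Z$ are independent and unbiased. By Lemmas 3.3 and 3.4,
$$\mathbb E\Big(\tfrac12Z-\tfrac12\sum_{i,j}R_{ij}\Big)^2\le(k-1)\cdot13\Delta^2n^{-\delta}\le13\Delta^2.$$
After averaging, the estimate of the last term of (2) has mean squared error at most $\epsilon^2/200$. Its error exceeds $\epsilon$ with probability at most $1/200$. The other two terms are exact unless ListPairs fails. The total failure probability is therefore below $0.01$.

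Each copy of $Z$ uses $k$ blocks of side $N=\Theta(n^{1-\delta})$. Since $0.313(1-\delta)>0.312$, we have $2r\le N^{0.313}$. A block of $C$ thus takes time $N^{2+o(1)}$. Each entry of $R$ in the block takes a further $O(d+\log n)$. One copy therefore costs $dn^{2-\delta+o(1)}$. Adding the costs in Lemmas 3.2 and 3.3, and using $\delta\ge\delta/c=1/(400c^2)$, gives the stated bound. ∎

### 3.4 Generating Poisson streams

Suppose that at most $n$ positions $z_j$ are stored. For a query $q\in\mathbb R^d$, let $w_j$ be the value of $w$ for the pair $(q,z_j)$, and let $D(q)=\sum_jw_j$. A *stream for $q$* emits each stored index $j$ at the times of a Poisson process of rate $w_j$, independently over $j$.

Our data structure has a level $l$ for each $1\le l\le\lceil\log_2n\rceil$ with $2^{-l}<\tau$. Define
$$u_l=\big(\ln(\tau2^l)\big)^{1/p},\qquad\beta_l=(\ln Q)/u_l^2.$$
Level $l$ has $\lceil50\,\Xi Q\ln n\rceil$ independent hash tables from Lemma 2.1 with $\beta=\beta_l$. Each is assigned the *rate* $\Lambda2^{1-l}$. One further table puts all points in a single bucket and has rate $\Lambda/n$. Number the tables $1,\dots,T$ so that their rates $\lambda_t$ are nonincreasing. Here $T=Qn^{o(1)}$. We call the collection of hash functions the *seed*.

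> **Algorithm 3: Stream**
>
> **Input:** A query $q$. **Output:** A timed sequence of stored indices.
>
> 1. *Open* the query: find its bucket $F_t$ in each table, and compute the prefix sums of $\lambda_t|F_t|$.
> 2. At each arrival of a Poisson process of rate $\sum_t\lambda_t|F_t|$:
>    - Choose $t$ with probability proportional to $\lambda_t|F_t|$, and choose $j\in F_t$ uniformly.
>    - Keep the arrival with probability $\min\{1,w_j/\lambda_t\}$.
>    - If it is kept, scan tables $t-1,t-2,\dots$ until one has $j$ in the bucket of $q$. If there is none, emit $j$.

Step 2 can be restarted with fresh randomness without reopening the query.

**Lemma 3.5.** *Inserting a point, deleting a point and opening a query each take expected time $dQn^{o(1)}$. Moreover, the following hold for every fixed stored set and query $q$.*

1. *With probability at least $1-n^{-24}$, the seed is such that Algorithm 3 generates exactly a stream for $q$. We then say that $q$ is* covered.
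2. *There is a function $M(q)$ of the seed with $\mathbb EM(q)\le dQn^{o(1)}(1+D(q))$. Given the seed, running step 2 up to a bounded stopping time $\zeta$ has expected cost at most $O(1)+M(q)\,\mathbb E\zeta$.*

*Proof of Theorem 1.2.* Start with an empty structure. For $i=1,\dots,n$, run a stream for $z_i$ for one unit of time, join $i$ to every emitted index, and insert $z_i$.

All $n$ queries are covered with probability at least $1-n^{-23}$. Given such a seed, the edges are independent and have probabilities $1-e^{-w_{ij}}=P_{ij}$. The expected time is $dQn^{o(1)}(n+W)$. By (1) and (S), $W\le2\Lambda\Delta n$. ∎

### 3.5 Deciding an MCMC update

Delete vertex $i$ and its neighbours from the structure, so that $D(\cdot)$ sums over the non-neighbours of $i$. Put
$$A=\ell_i(z_i)+\max\{\phi,0\},\qquad A'=\ell_i(q)+\max\{-\phi,0\}.$$
We must accept with probability $1/(1+e^{A'-A})$. We can write $A=A_0+D(z_i)$ and $A'=A_0'+D(q)$. The numbers $A_0,A_0'$ are nonnegative, and are computed from $\phi$ and the edges at $i$.

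For an integer $B\ge1$, we can toss a coin with heads probability $e^{-A/B}$ as follows. Toss a coin with heads probability $e^{-A_0/B}$. Run a fresh stream for $z_i$ until time $1/B$ or its first emission, whichever comes first. Report heads if the first coin was heads and nothing was emitted. A coin with heads probability $e^{-A'/B}$ is obtained in the same way.

> **Algorithm 4: Decide**
>
> **Input:** A vertex $i$, a proposal $q$ and $\phi$. **Output:** Accept or reject.
>
> 1. Let $X$ be the number of emissions of a stream for $z_i$ in four units of time. Set $B=1+\lceil A_0\rceil+X$.
> 2. If $QB^2>n$, compute the acceptance probability directly and decide.
> 3. Otherwise start a counter at $0$. In each round, do one of the following with probability $1/2$ each:
>    - Toss the $e^{-A'/B}$ coin, and add $1$ on heads.
>    - Toss the $e^{-A/B}$ coin, and subtract $1$ on heads.
> 4. Accept when the counter reaches $B$. Reject when it reaches $-B$.

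**Lemma 3.6.** *Fix a seed that covers $z_i$ and $q$. Algorithm 4 accepts with probability exactly $1/(1+e^{A'-A})$. Given $B$, its expected number of rounds is at most $2B^2e^{A/B}$. Moreover,*
$$\mathbb E\big[\min\{QB^2,n\}\,e^{A/B}\big]=O\big(\min\{QH^2,n\}\big).$$

*Proof of Theorem 1.3.* If $Q>n$, direct updates meet the bound, so assume $Q\le n$. Insert all positions. For each update, delete $i$ and its neighbours, run Algorithm 4, and reinsert them at their resulting positions.

Consider the exact chain together with an independent seed that it never uses. Let $\mathcal G_t$ be the event that both queries are covered in each of the first $t$ updates. By independence and Lemma 3.5, $\mathcal G_t$ fails with probability at most $2tn^{-24}\le n^{-10}$.

Given the seed and the history, a covered update has exactly the right acceptance probability, by Lemma 3.6. By induction on $t$, we can couple the two chains so that they agree through update $t$ on $\mathcal G_t$. To bound the cost of update $t$ on $\mathcal G_t$, we may therefore fix the state and the proposal of the exact chain, and average over the independent seed.

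The deletions, insertions, query openings and step 1 cost $dQn^{o(1)}H$ in expectation. A coin for a covered query $x\in\{z_i,q\}$ runs its stream for expected time at most
$$\min\{1,1/D(x)\}\le2/(1+D(x)).$$
Given a covering seed, a round thus has expected cost at most
$$O(1)+\frac{2M(z_i)}{1+D(z_i)}+\frac{2M(q)}{1+D(q)}.$$
This quantity has mean at most $dQn^{o(1)}$ over the seed. The law of $B$ and the bound on the number of rounds are the same for all covering seeds. Step 2 costs $O(dn)$ when it applies. By Wald's identity and Lemma 3.6, the total is
$$dn^{o(1)}\big(QH+\min\{QH^2,n\}\big).$$
Since $Q\le n$ and $H\ge1$, each of the two terms is at most $\min\{QH^2,\sqrt{nQ}\,H\}$. ∎

## 4 Scope of our Model

**The sparsity condition.** Since $w_{ij}\ge P_{ij}$, we have $\sum_{i<j}P_{ij}\le m+\ell(z)$. The best Erdős–Rényi fit to the graph has negative log-likelihood $O(m\log n)$. Every configuration that fits at least as well therefore satisfies (S) with $\Delta=O(1+(m/n)\log n)$. If $\Delta$ is not known, $O(n)$ uniformly random pairs estimate $n+\sum_{i<j}P_{ij}$ within a factor of two, with any desired constant probability, by Chebyshev's inequality.

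**Vertex effects.** Because the dimension is unrestricted, degree heterogeneity can be absorbed into the positions.

**Lemma 4.1.** *Consider the model $\ln\frac{P_{ij}}{1-P_{ij}}=\alpha_i+\alpha_j+\langle u_i,u_j\rangle$ with $u_i\in\mathbb R^d$. Suppose that all parameter values considered satisfy $2\alpha_i+\|u_i\|^2\le\ln\tau$. Then Theorems 1.1 to 1.3 hold for this model, with $p=2$ and this value of $\tau$.*

**The intercept.** A common way to make the model sparse is to take $\tau=O(1/n)$. In that regime the likelihood can be computed much faster.

**Proposition 4.2.** *If $\tau=O(1/n)$, the guarantee of Theorem 1.1 can be achieved in time $O(dm+dn^{1.69}/\epsilon^2)$.*

At the other extreme, a large intercept turns the logistic link into a hard distance threshold. Karthik and Manurangsi (2019) proved the following under the Orthogonal Vectors conjecture. For every $\eta>0$ there is $s$ such that a closest pair among $n$ points of $\{0,1\}^{(\log n)^s}$ cannot be found in time $O(n^{2-\eta})$.

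**Proposition 4.3.** *Take the logistic link with $p=2$ and $\Delta=2$, and let $0<\eta<1$. Suppose that one of the following tasks can be done in time $n^{2-\eta+o(1)}$ whenever $d$ and $\ln\tau$ are polylogarithmic in $n$:*

- *estimating $\ell(z)$ within additive error $1$, with probability $0.9$;*
- *simulating the model within total variation distance $0.1$.*

*Then the Orthogonal Vectors conjecture fails for randomized algorithms.*

## 5 Conclusion

For sparse latent position models with intercept $O(\log n)$, approximating the likelihood does not require quadratic time, whatever the geometry of the positions. For a bounded intercept, simulation and single-vertex MCMC admit much larger savings.

Our results have two main limitations. The exponent in Theorem 1.1 is close to $2$ and relies on fast rectangular matrix multiplication, so that theorem settles a complexity question and is not a practical method. Theorem 1.3 bounds the cost of an update and says nothing about how many updates the chain needs to mix. We do not know the optimal exponent for any of the three tasks.

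## A Appendix: Full Proofs

*Proof of Lemma 2.1.* Let $k=\max\{64,\lceil\sqrt{\ln n}\rceil\}$ and $J=\lceil\ln(1/\nu)/\sqrt k\rceil$. The hash is the concatenation of $J$ independent copies of the following base hash.

Draw $G\in\mathbb R^{k\times d}$ with independent $N(0,8\beta/(Jk^2))$ entries. Draw independent uniform shifts of the lattice $4\mathbb Z^k$, one after another, as they are needed. Map $x$ to the first lattice point in this sequence that lies in the open unit ball around $Gx$. The expected number of shifts examined is $k^{O(k)}=n^{o(1)}$.

Fix $x,x'$. Put $t=\beta\|x-x'\|^2/J$ and $u=\|G(x-x')\|$, so that $u^2$ is distributed as $8t\chi_k^2/k^2$. Let $f$ be the fraction of one of the two unit balls that lies in the other. If $u<2$, the union of the balls contains at most one point of each lattice, and the first point to land in it is uniform. The collision probability given $G$ is therefore $f/(2-f)\in[f/2,f]$. This also holds if $u\ge2$, when $f=0$.

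For the upper bound, the intersection lies in a ball of radius $a=\sqrt{1-u^2/4}$ when $u<2$. Hence $f\le e^{-ku^2/8}$ for all $u$. Averaging over $G$ bounds the collision probability by
$$(1+2t/k)^{-k/2}\le e^{1-\min\{t,\sqrt k\}}.$$

For the lower bound, suppose $t\le\sqrt k$. With probability at least $1/2$ we have $\chi_k^2\le k$, and then $u^2\le8t/k\le1$. The intersection contains two cones of height $1-u/2\ge1/2$ over a common $(k-1)$-dimensional ball of radius $a$. The unit ball in $\mathbb R^k$ has at most twice the volume of the unit ball in $\mathbb R^{k-1}$. Thus
$$f\ge\frac{a^k}{2k}\ge\frac{(1-2t/k)^{k/2}}{2k}\ge\frac{e^{-t-2}}{2k}.$$
The collision probability is therefore at least $e^{-t-2}/(8k)\ge e^{-t}/(60k)$.

Raise both bounds to the power $J$, and let $\Xi=(60k)^J=n^{o(1)}$. Since $e^{-J\sqrt k}\le\nu$, the upper bound of the lemma follows. So does the lower bound, which is trivial when $t>\sqrt k$. ∎

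*Proof of Lemma 3.2.* Assume $\kappa<1$, since otherwise no pair is heavy. We have $\kappa^{1/c}\ge n^{\delta/c-1}\ge2\nu$. A heavy pair therefore collides in each table with probability at least $\kappa^{1/c}/(2\Xi)$. It is missed by all tables with probability at most $n^{-4}$. A union bound gives the success probability.

Since $T\le n^{1-\delta/c+o(1)}$, hashing costs $dn^{2-\delta/c+o(1)}$. It remains to count collisions, each of which costs $O(d+\log n)$. By (1) and (S),
$$\sum_{i<j}\min\{y_{ij},1\}\le2\Delta n.$$
Hence at most $2\Delta n$ pairs have $y_{ij}>1$, and they produce at most $2\Delta nT$ collisions. The expected number of collisions among the other pairs is at most
$$T\,\Xi\sum_{i<j:\,y_{ij}\le1}\big(K_{ij}^{1/c}+\nu\big)\le n^{o(1)}\Big(1+\sum_{i<j:\,y_{ij}\le1}(y_{ij}/\theta)^{1/c}\Big).$$
Pad the last sum with zeros to $n^2$ terms. By concavity of $x^{1/c}$, it is at most
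$$n^2\Big(\frac{2\Delta n}{n^2\theta}\Big)^{1/c}\le2n^{2-\delta/c}.\qquad∎$$

*Proof of Lemma 3.3.* **The function $g$:** We use the approximation of a monomial due to Newman and Rivlin (1976). Let $s=\lceil c\ln n\rceil$ and $L=\sqrt{3\delta s\ln n}$. Let $Y$ be a sum of $s$ independent random signs, and let $\mathsf T_a$ be the Chebyshev polynomial of degree $a$. The identity $\cos^s\varphi=\mathbb E\cos(Y\varphi)$ gives $x^s=\mathbb E\,\mathsf T_{|Y|}(x)$. Define
$$f(x)=\mathbb E\big[\mathsf T_{|Y|}(x)\,\mathbf 1\{|Y|\le L\}\big],\qquad g(K)=\theta f\big((K/\kappa)^{1/s}\big).$$
On $[-1,1]$ we have $|\mathsf T_a|\le1$, so Hoeffding's inequality gives
$$|f(x)-x^s|\le2e^{-L^2/(2s)}=2n^{-3\delta/2}.$$
For a light pair, $K_{ij}/\kappa=y_{ij}/\theta\le1$. Also $\theta\le n^{\delta-1/2}\le\min\{1/2,n^{-3\delta/2}\}$. By (1),
$$|w_{ij}-g(K_{ij})|\le\theta^2+2\theta n^{-3\delta/2}\le3\theta n^{-3\delta/2}.\tag{3}$$

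**Its coefficients:** Expand $g(K)=\sum_{0\le a\le L}\gamma_aK^{a/s}$ and put $\Gamma=\sum_a|\gamma_a|$. The coefficients can be computed in polylogarithmic time. Let $v=\kappa^{-1/s}$. Since $\kappa\ge n^{-c}$, we have $v\le e$.

Let $N_a$ be the sum of the absolute values of the coefficients of the polynomial $x\mapsto\mathsf T_a(vx)$. The Chebyshev recurrence gives $N_0=1$, $N_1\le e$ and $N_{a+1}\le2eN_a+N_{a-1}$. Therefore
$$N_a\le\big(e+\sqrt{e^2+1}\big)^a\le e^{1.73a}.$$
Since $L\le\sqrt{3/400}\,(\ln n+1)$ and $1.73\sqrt{3/400}<0.15$, we obtain
$$\Gamma\le\theta e^{1.73L}\le2\theta n^{0.15}.$$

**The matrix $C$:** If $\Gamma=0$, take $C=0$. Otherwise, independently for $t=1,\dots,r$, draw an index $a_t$ with $\Pr[a_t=a]=|\gamma_a|/\Gamma$, and then a frequency $\omega_t$ for $K^{a_t/s}$. Set
$$C_{ij}=\frac\Gamma r\sum_{t=1}^r\operatorname{sign}(\gamma_{a_t})\cos\langle\omega_t,z_i-z_j\rangle.$$
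The formula for the cosine of a difference writes $C$ as $UV^\top$ with $2r$ columns, and the factors take time $O(dnr)$ to compute. For every pair, $\mathbb EC_{ij}=g(K_{ij})$. Since $3\delta<0.01$,
$$\operatorname{Var}C_{ij}\le\Gamma^2/r\le4\theta^2n^{-0.01}\le4\theta^2n^{-3\delta}.$$
The mean of $R_{ij}$ is zero for a heavy pair, and is bounded by (3) for a light pair. Hence
$$\mathbb ER_{ij}^2\le13\theta^2n^{-3\delta}=13\Delta^2n^{-2-\delta}.$$
Summing over $i$ and $j$ proves the lemma. ∎

*Proof of Lemma 3.4.* For $a\in[k]$, let $v_a=\sqrt k\,(e_a-\mathbf1/k)\in\mathbb R^k$. Then $\sum_av_a=0$ and $\langle v_a,v_b\rangle=k\,\mathbf 1\{a=b\}-1$. Consequently
$$Z-\sum_{i,j}R_{ij}=\sum_{i,j}R_{ij}\langle v_{\sigma(i)},v_{\pi(j)}\rangle,$$
and this has mean zero.

We have $\mathbb E\,v_{\sigma(i)}v_{\sigma(i)}^\top=\Pi$, where $\Pi=I-\mathbf1\mathbf1^\top/k$ is a projection of rank $k-1$. Balance gives $\sum_{i'}v_{\sigma(i')}=0$. By exchangeability,
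$$\mathbb E\,v_{\sigma(i)}v_{\sigma(i')}^\top=\Sigma_{ii'}\Pi,\qquad\text{where }\ \Sigma=\frac{n'}{n'-1}\Big(I-\frac{\mathbf1\mathbf1^\top}{n'}\Big).$$
The same holds for $\pi$. The two colourings are independent, so
$$\operatorname{Var}Z=(k-1)\sum_{i,i',j,j'}R_{ij}R_{i'j'}\Sigma_{ii'}\Sigma_{jj'}=(k-1)\langle R,\Sigma R\Sigma\rangle.$$
The operator norm of $\Sigma$ is at most $2$, which gives the bound. ∎

*Proof of Lemma 3.5.* Store each bucket as an array. Let each point record its bucket and its array position in every table. An insertion, deletion or query opening then needs at most $T$ hash evaluations and $O(T)$ dictionary operations. This costs $dQn^{o(1)}$ in expectation.

**The law of the output:** Fix the seed. The arrivals with label $(t,j)$, for $j\in F_t$, form independent Poisson processes of rates $\lambda_t$. Let $t(j)$ be the first table with $j\in F_t$. It exists because of the single-bucket table. Only arrivals with label $(t(j),j)$ can emit $j$. So $j$ is emitted at rate $\min\{w_j,\lambda_{t(j)}\}$, independently over $j$. The rates are nonincreasing, so it suffices that $j\in F_t$ for some table with $\lambda_t\ge w_j$.

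Let $y$ be the value $\tau e^{-\|q-z_j\|^p}$. If $y\le1/n$, the single-bucket table suffices, by (1). Otherwise let $l\ge1$ be the smallest integer with $y>2^{-l}$. This is one of our levels. We have $\min\{y,1\}\le2^{1-l}$, so its rate is at least $w_j$. Also $\|q-z_j\|<u_l$. In each table of the level, the pair therefore collides with probability at least
$$\Xi^{-1}(1/Q-\nu)\ge1/(2\Xi Q).$$
All these tables miss it with probability at most $n^{-25}$. A union bound over $j$ proves part 1.

**The total arrival rate:** Write $y(u)=\tau e^{-u^p}$. We claim that for every level $l$ and every distance $u$,
$$2^{-l}e^{-\beta_lu^2}\le\max\big\{\min\{y(u),1\},\,1/n\big\}.\tag{4}$$
This is immediate if $u\le u_l$ or $2^{-l}\le1/n$. Otherwise $\tau n>1$, and $u_*=(\ln(\tau n))^{1/p}$ satisfies $u_*>u_l$ and $y(u_*)=1/n$. For $u_l<u\le u_*$, put $x=(u_l/u)^p$. By the definition of $\rho$,
$$\ln\frac{2^{-l}}{y(u)}=(1-x)u^p\le(1-x)\ln(\tau n)\le\rho\,x^{-2/p}\ln(\tau n)=\beta_lu^2.$$
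This proves (4) for $u\le u_*$. For larger $u$, the left side of (4) is at most its value at $u_*$, which is at most $1/n$.

By (4), (1) and Lemma 2.1, every table satisfies
$$\lambda_t\Pr[j\in F_t]\le4\Lambda\Xi\,(w_j+1/n).$$
Hence the total rate $\hat D=\sum_t\lambda_t|F_t|$ has mean at most $4\Lambda\Xi T(1+D(q))$.

**The cost:** Apart from its scan, an arrival costs $O(d+\log n)$. Fix $j$, and let $t_1<t_2<\cdots$ be the tables with $j\in F_t$. Put $t_0=0$. Scans for $j$ start from table $t_a$ at rate at most $w_j$, and each costs $O(t_a-t_{a-1})$. These differences sum to at most $T$.

Given the seed, the expected work per unit of stream time is therefore at most
$$M(q)=O\big((d+\log n)\hat D+TD(q)\big).$$
This has the stated mean. Wald's identity for compound Poisson processes gives part 2. ∎

*Proof of Lemma 3.6.* Condition on $B$. Step 2 is exact, so suppose the counter is used. Its moves form a random walk in which the ratio of the up probability to the down probability is $e^{2x}$, where $x=(A-A')/(2B)$. By the gambler's ruin formula, the walk reaches $B$ before $-B$ with probability
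$$\frac1{1+e^{-2Bx}}=\frac1{1+e^{A'-A}}.$$
The expected number of moves is $B\tanh(Bx)/\tanh x\le B^2$, and equals $B^2$ when $x=0$. Each round produces a move with probability at least $e^{-A/B}/2$. This gives the bound on the number of rounds.

Write $D=D(z_i)$. The variable $X$ is Poisson with mean $4D$, so
$$\Pr[X<D]\le e^D\,\mathbb Ee^{-X}=e^{D-4D(1-1/e)}\le e^{-D}.$$
If $X\ge D$, then $A/B\le1$. If $X<D$, then $A/B\le1+D$ and $B\le2+A$. Since $A\le H$, it follows that
$$\mathbb Ee^{A/B}\le2e,\qquad\mathbb E\big[B^2e^{A/B}\big]\le e\,\mathbb EB^2+e(2+A)^2=O(H^2).$$
These two bounds give the last claim. ∎

*Proof of Lemma 4.1.* Define
$$z_i=\Big(u_i/\sqrt2,\ \sqrt{(\ln\tau-2\alpha_i-\|u_i\|^2)/2}\ e_i\Big)\in\mathbb R^{d+n}.$$
For $i\ne j$, expanding the square gives
$$\ln\tau-\|z_i-z_j\|^2=\alpha_i+\alpha_j+\langle u_i,u_j\rangle.$$
Each $z_i$ has at most $d+1$ nonzero coordinates. Our algorithms access positions only through distances and inner products with Gaussian vectors. If the Gaussian coordinates are generated on first use, each such operation takes time $dn^{o(1)}$. ∎

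*Proof of Proposition 4.2.* Treat all pairs as light and take $r=k=\lceil\sqrt n\rceil$. Let
$$C_{ij}=\frac\tau r\sum_{t=1}^r\cos\langle\omega_t,z_i-z_j\rangle,$$
where the $\omega_t$ are independent frequencies for $K$. By (1),
$$\mathbb E\|R\|_F^2\le n^2(\tau^4+\tau^2/r)=O(n^{-1/2}).$$
By Lemma 3.4, one copy of $Z$ has mean squared error $O(1)$, so $O(1/\epsilon^2)$ copies suffice.

The factors of $C$ take time $O(dn^{3/2})$. Each copy needs $O(n^{3/2})$ distances and $k$ products of matrices of side $O(\sqrt n)$. Square matrices of side $N$ can be multiplied in $O(N^{2.376})$ operations (Coppersmith and Winograd, 1990). A copy therefore costs $O(dn^{1.69})$. ∎

*Proof of Proposition 4.3.* Let $x_1,\dots,x_n\in\{0,1\}^d$, where $d$ is polylogarithmic. For an integer $0\le t\le d$, call a pair *close* if $\|x_i-x_j\|^2\le t$. We show how to decide whether a close pair exists.

First test $10n$ random pairs. If there are more than $n$ close pairs, this finds one with probability at least $1-e^{-20}$. If none is found, set
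$$z_i=\sqrt{6\ln n}\,x_i,\qquad\ln\tau=(6t+3)\ln n.$$
Close pairs have $y_{ij}\ge n^3$, and all other pairs have $y_{ij}\le n^{-3}$. If there are at most $n$ close pairs, (S) holds with $\Delta=2$.

Now $W\le1/n$ if no close pair exists, and $W\ge3\ln n$ otherwise. The empty graph has negative log-likelihood $W$, and the model produces it with probability $e^{-W}$. Either assumed algorithm therefore distinguishes the two cases with probability at least $2/3$.

Amplify by repetition and try all $t$ to obtain the minimum distance. A pair attaining it is found by $O(\log n)$ further tests, by binary search over prefixes and then suffixes of the input. This solves the closest pair problem in time $n^{2-\eta+o(1)}$ in every polylogarithmic dimension. The reduction of Karthik and Manurangsi (2019) completes the proof. ∎
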